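# Coset Guesswork Across Moments: Exact Comparison for Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which moments of coset guesswork control which others, for a fixed binary linear code $\mathcal C$ under i.i.d. Bernoulli$(p)$ noise. Given $\rho>0$ and $h\in(0,1)$, choose $p$ so that the Rényi entropy $h_{1/(1+\rho)}(p)$ equals $h$. Let $F_{\mathcal C}(\rho,h)$ be the Arimoto entropy of that order of the noise given its syndrome. It equals $\rho^{-1}\log_2\mathbb E[G_{\rm coset}^\rho]$ up to $O(\log n)$. For $\rho'\ne\rho$ we prove that
$$F_{\mathcal C}(\rho',h)\le F_{\mathcal C}(\rho,h)\ \text{ for all }\mathcal C,h\quad\Longleftrightarrow\quad \rho\le\min(1,\rho').$$
The same condition decides whether, at every rate, a code sequence that attains the random-code exponent at moment $\rho$ must attain it at $\rho'$. Two consequences follow. (i) Every moment $\rho\ge1$ is bounded by one value of the weight enumerator, $F_{\mathcal C}(\rho,h)\le\log_2W_{\mathcal C}(2^h-1)$. For linear codes this strengthens Samorodnitsky's erasure bound, sometimes by a term linear in $n$. (ii) For every rate in $(0,1)$ and every $\rho_*\in(0,1]$, some sequence attains the random-code exponent exactly for $\rho\ge\rho_*$. The main new tool is a one-sided improvement of entropy tensorization.

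**Index Terms.** Guesswork, GRAND decoding, linear codes, Rényi entropy, weight enumerator, entropy tensorization, code smoothing.

## I. Introduction

Guesswork counts the trials needed to identify a random variable [1]. Arıkan [2] showed that its $\rho$-th moment is governed by the Rényi entropy of order $1/(1+\rho)$. In syndrome-aided noise-guessing decoding [3], [4], the search is confined to one coset of a linear code, and the number of queries is the coset guesswork $G_{\rm coset}$.

Tavakoli [4] studies random linear codes of rate $R$ under Bernoulli$(p)$ noise of Shannon entropy above $1-R$, and obtains the exponent
$$\rho\,\bigl(h_{1/(1+\rho)}(p)+R-1\bigr).$$
After division by $\rho$, this depends on the moment only through the noise entropy. For random codes, therefore, all moments behave alike once that entropy is held fixed. We ask what remains of this for an arbitrary linear code. *If a code is as good as a random code at one moment, at which other moments must it be as good?*

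The answer turns on the mean. At fixed noise entropy, the normalized moments of every binary linear code are nonincreasing for $0<\rho\le1$, and beyond $\rho=1$ they never exceed the mean. No other comparison holds for all codes and noise levels (Theorem 3). Corollary 1 gives the resulting classification for code sequences.

The closest earlier results compare a code on the binary symmetric channel with the same code on the erasure channel. For $\rho\ge1$, in the notation of the abstract, they give
$$F_{\mathcal C}(\rho,h)\le \mathcal I_{\mathcal C}(h):=\mathbb E\dim\{\mathbf c\in\mathcal C:\operatorname{supp}\mathbf c\subseteq E\},\tag{1}$$
where $E$ contains each coordinate independently with probability $h$. This follows from Samorodnitsky's inequality [5] for integer $\rho$, and from its extension by Abawonse, Hązła and O'Donnell [6] for real $\rho$. Pathegama and Barg [7, Lemma 4.4] state the integer case in dual form, for code smoothing. Theorem 3 replaces the right side of (1) by the case $\rho=1$ of the left side, and it also treats $\rho<1$.

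Channels are compared at a fixed Rényi order in [8], [9]. The hierarchy in [10] concerns integer orders at fixed noise. The weight-enumerator formulas at $\rho=1$ and $\rho=\infty$ are known; see [11]. We know of no earlier comparison of two positive moments at matched noise entropy.

Sections II and III fix notation and reduce the problem to the syndrome distribution. Section IV improves entropy tensorization, and Section V proves two scalar inequalities. Section VI combines these into the main theorem. Section VII passes from finite codes to sequences.

## II. System Model and Notation

Let $\mathcal C=\ker\mathbf H\subseteq\mathbb F_2^n$, with $m=\operatorname{rank}\mathbf H$ and weight enumerator $W_{\mathcal C}(z)=\sum_{\mathbf c\in\mathcal C}z^{w_{\rm H}(\mathbf c)}$. The noise is $X\sim\mathrm{Bernoulli}(p)^{\otimes n}$ with $0<p<1/2$. Its rank within its coset, in order of nonincreasing probability with a fixed rule for ties, is $G_{\rm coset}$.

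We write $\log$ for the binary logarithm and $\ln$ for the natural one. The Rényi entropy of order $s$ is $H_s$, and $h_s(p)$ is its value for one bit. Throughout,
$$\rho>0,\qquad q=1+\rho,\qquad \alpha=1/q .$$
The Arimoto conditional entropy is
$$H_\alpha(U\mid V)=\frac1\rho\log\sum_v\Bigl(\sum_uP(u,v)^\alpha\Bigr)^q .$$
If $U$ takes at most $M$ values, Arıkan's bounds [2] for optimal guessing with side information $V$ are
$$(1+\ln M)^{-\rho}\,2^{\rho H_\alpha(U\mid V)}\le\mathbb E[G(U\mid V)^\rho]\le2^{\rho H_\alpha(U\mid V)}.\tag{2}$$
The lower bound holds for every guessing order.

**Definition 1 (Guesswork profile).** For $h\in(0,1)$, choose $p$ with $h_\alpha(p)=h$ and set
$$F_{\mathcal C}(\rho,h)=H_\alpha(X\mid\mathbf HX).$$

By (2), $\rho^{-1}\log\mathbb E[G_{\rm coset}^\rho]$ lies between $F_{\mathcal C}(\rho,h)-\log(1+n\ln2)$ and $F_{\mathcal C}(\rho,h)$.

**Definition 2 ($\rho$-optimality).** A sequence of linear codes with lengths $n\to\infty$ and rates tending to $R\in(0,1)$ is *$\rho$-optimal* if, for every $p\in(0,1/2)$,
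$$\frac1n\log\mathbb E[G_{\rm coset}^\rho]\longrightarrow\rho\,\bigl(h_\alpha(p)+R-1\bigr)^+ .$$

No sequence has a smaller exponent, by Lemma 3 below.

## III. Reduction to the Syndrome Distribution

**Lemma 1 (Tilting).** Let $U\sim P$ on a finite set, and let $\tilde U$ have law $Q\propto P^\alpha$. Then $H_\alpha(U)=H_q(\tilde U)$, and for every map $\phi$,
$$H_\alpha(U\mid\phi(U))=H_q(\tilde U)-H_q(\phi(\tilde U)).$$

*Proof.* Put $\Sigma=\sum_uP(u)^\alpha$. Then $\Sigma^q=2^{\rho H_\alpha(U)}=1/\sum_uQ(u)^q$. The sum defining the conditional entropy equals $\Sigma^q\sum_vQ(\phi=v)^q$. ∎

For the noise, $\tilde X\sim Q=\mathrm{Bernoulli}(\delta)^{\otimes n}$ with $\delta=p^\alpha/(p^\alpha+(1-p)^\alpha)$. This is the saddlepoint of [4]. Put
$$\theta=1-2\delta,\qquad \Phi_s(x)=\tfrac12\bigl[(1+x)^s+(1-x)^s\bigr],\qquad f(\mathbf x)=2^mQ(\mathbf x+\mathcal C).$$
Let $\mathbb E_{\rm u}$ be the uniform average over $\mathbb F_2^n$. For any function $\varphi$ that is constant on cosets, $\mathbb E_{\rm u}[f\varphi]=\mathbb E_Q\varphi$. Setting $Z=\mathbb E_{\rm u}f^q=\mathbb E_Qf^\rho$, Lemma 1 gives
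$$h=1-\frac1\rho\log\Phi_q(\theta),\qquad F_{\mathcal C}(\rho,h)=nh-H_q(\mathbf H\tilde X)=nh-m+\frac1\rho\log Z.\tag{3}$$

For $x=\tanh t\in[0,1)$, define $y=y(x)=\tanh(\rho t)$. Then
$$(1\pm x)^\rho=\Phi_\rho(x)(1\pm y),\qquad \Phi_q'(x)=q\,\Phi_\rho(x)\,y,\qquad \Phi_q(x)=\Phi_\rho(x)(1+xy).\tag{4}$$

**Example 1 (The $(7,4,3)$ Hamming code).** The zero syndrome has $Q$-probability $(1+7\theta^4)/8$, and each other syndrome has probability $(1-\theta^4)/8$. Thus
$$F_{\mathcal C}(\rho,h)=7h-3+\frac1\rho\log\frac{(1+7\theta^4)^q+7(1-\theta^4)^q}{8}.$$

Next we isolate one coordinate $j$, with unit vector $\mathbf e_j$. Let $Q^{(j)}$ be $Q$ with its $j$-th bit fixed to $0$. Define $b_j>0$ and $\mu_j\in[-1,1]$ by
$$2^mQ^{(j)}(\mathbf x+\mathcal C)=b_j(\mathbf x)(1+\mu_j(\mathbf x)),\qquad 2^mQ^{(j)}(\mathbf x+\mathbf e_j+\mathcal C)=b_j(\mathbf x)(1-\mu_j(\mathbf x)).$$
Both functions are constant on cosets. Translation by $\mathbf e_j$ preserves $b_j$ and changes the sign of $\mu_j$. Put $u_j=|\mu_j|$.

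**Lemma 2 (One-coordinate decomposition).** For every $j$, we have $f=b_j(1+\theta\mu_j)$ and $Z=\mathbb E_{\rm u}[b_j^q\Phi_q(\theta u_j)]$. Moreover,
$$\partial_\theta Z=\sum_{j=1}^n\mathbb E_{\rm u}\bigl[b_j^q\,u_j\,\Phi_q'(\theta u_j)\bigr].\tag{5}$$

*Proof.* Conditioning on the $j$-th bit gives the first formula. Averaging over $\mathbf x$ and $\mathbf x+\mathbf e_j$ gives the second. Now give each coordinate its own bias. Since $b_j$ and $\mu_j$ do not depend on the $j$-th bias, summing the partial derivatives gives (5). ∎

**Lemma 3 (Optimality is decided at one noise level).** We have $F_{\mathcal C}(\rho,h)\ge(nh-m)^+$ and $0\le\partial_hF_{\mathcal C}\le n$. A sequence of rate $R$ is $\rho$-optimal if and only if $F_{\mathcal C}(\rho,1-R)=o(n)$.

*Proof.* The lower bound follows from (3), because $H_q(\mathbf H\tilde X)\le\min(nh,m)$.

By (4), $x\Phi_q'(x)/\Phi_q(x)=qxy/(1+xy)$ is increasing. Lemma 2 then gives $0\le\partial_\theta\ln Z\le n\Phi_q'(\theta)/\Phi_q(\theta)$. By (3), this is the stated bound on $\partial_hF_{\mathcal C}$.

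Consequently $F_{\mathcal C}(\rho,h)\le F_{\mathcal C}(\rho,1-R)+n(h+R-1)^+$. Together with the lower bound and (2), this proves the last assertion. ∎

## IV. One-Sided Entropy Tensorization

In this section entropies are Shannon entropies in nats, and $d(\cdot\|\cdot)$ is the binary relative entropy. Put
$$\gamma=1/\mathrm e .$$
Ordinary tensorization bounds $D(\nu\|Q)$ by the sum of the one-coordinate conditional divergences. We show that some of these terms can be discounted when $\nu$ satisfies a family of moment bounds.

**Theorem 1 (One-sided tensorization).** Let $Q=\mathrm{Bernoulli}(\delta)^{\otimes n}$ with $0<\delta<1/2$. Let $X\sim\nu$, where $\nu$ has full support, and put $\pi_j=\nu(X_j=1\mid X_{-j})$. Assume that

- (a) $\pi_j\le1/2$ everywhere, for every $j$;
- (b) $\mathbb E_\nu[Q'(X)/Q(X)]\le1$ for every product Bernoulli law $Q'$ with parameters in $[\delta,1/2]$.

Then
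$$D(\nu\|Q)\le\sum_{j=1}^n\mathbb E_\nu\bigl[(1-\gamma\mathbf 1\{\pi_j>\delta\})\,d(\pi_j\|\delta)\bigr].$$

*Proof.* For $A\subseteq[n]$, define
$$\Gamma(A)=H(X_A)-\sum_{j\in A}H(X_j\mid X_{-j}).$$
Then $\Gamma([n])$ is Han's dual total correlation [12], and it equals $\sum_j\mathbb E\,d(\pi_j\|\delta)-D(\nu\|Q)$. Put $N_j=\mathbb E[d(\pi_j\|\delta)\mathbf 1\{\pi_j>\delta\}]$ and $N=\sum_jN_j$. We must show that $\Gamma([n])\ge\gamma N$.

**Step 1: Increments.** For $j\notin A$, put $\pi_j^A=\mathbb E[\pi_j\mid X_A]$. Then
$$\Gamma(A\cup\{j\})-\Gamma(A)=H(X_j\mid X_A)-H(X_j\mid X_{-j})=\mathbb E\,d(\pi_j\|\pi_j^A)\ge0.\tag{6}$$

**Step 2: Values.** The chain rule gives $H(X_A\mid X_{A^c})\ge\sum_{j\in A}H(X_j\mid X_{-j})$. Hence $\Gamma(A)\ge I(X_A;X_{A^c})$.

Fix a value of $X_A$. Let $Q'$ have parameter $\delta$ on $A$, and parameter $\max(\pi_j^A,\delta)$ at each $j\notin A$. By (a), hypothesis (b) applies to $Q'$. Apply the Donsker–Varadhan inequality to the conditional and unconditional laws of $X_{A^c}$, with test function $\ln(Q'/Q)$. Averaging over $X_A$ gives
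$$\Gamma(A)\ge I(X_A;X_{A^c})\ge\sum_{j\notin A}\mathbb E\bigl[d(\pi_j^A\|\delta)\mathbf 1\{\pi_j^A>\delta\}\bigr].\tag{7}$$

**Step 3: A differential inequality.** Conditioning on $X_A$ shows that
$$\mathbb E\bigl[d(\pi_j\|\pi_j^A)+d(\pi_j^A\|\delta)\mathbf 1\{\pi_j^A>\delta\}\bigr]=\mathbb E\,d\bigl(\pi_j\|\min(\pi_j^A,\delta)\bigr)\ge N_j .$$
Adding (6) over $j\notin A$ to (7), we obtain
$$\Gamma(A)+\sum_{j\notin A}\bigl[\Gamma(A\cup\{j\})-\Gamma(A)\bigr]\ge\sum_{j\notin A}N_j .$$
Let $A$ contain each index independently with probability $s$, and put $g(s)=\mathbb E\,\Gamma(A)$. Averaging the last display gives
$$g(s)+(1-s)g'(s)\ge(1-s)N,\qquad g(0)=0.$$
Thus $(g/(1-s))'\ge N/(1-s)$, and so $g(s)\ge-(1-s)\ln(1-s)\,N$. By (6), $\Gamma([n])\ge g(s)$. Take $s=1-1/\mathrm e$. ∎

## V. Two-Point Inequalities

### A. Moments below the mean

Fix $\theta\in(0,1)$, and let $\xi$ be a random sign with mean $\theta$. With $\mathrm{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$, put
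$$\mathcal E(w)=\mathrm{Ent}(1+\xi w),\qquad y_1=y(\theta),\qquad\kappa=\mathcal E(y_1)/y_1>0 .$$

**Lemma 4.** Let $0<\rho\le1$, $u\in[0,1]$ and $y=y(\theta u)$. Then
$$\frac{1+u}2\,\mathcal E(y)+(1-\gamma)\frac{1-u}2\,\mathcal E(-y)\le\kappa\,uy.\tag{8}$$

*Proof.* The case $u=0$ is trivial. Otherwise write
$$x=\theta u=\tanh t,\qquad\theta=\tanh t_1,\qquad\epsilon=1-\theta^2 .$$
Since $\rho\le1$, we have $y\le x\le\theta$.

**Step 1: Series form.** Differentiation gives $\mathcal E(0)=\mathcal E'(0)=0$ and
$$\mathcal E''(w)=\frac{\epsilon}{(1-w^2)(1+\theta w)}=(1-\theta w)\sum_{j\ge1}(1-\theta^{2j})w^{2j-2}.\tag{9}$$
Let $a_j=(1-\theta^{2j})/(2j)=\int_\theta^1s^{2j-1}ds$, a decreasing sequence. Then
$$\mathcal E(w)=\sum_{j\ge1}a_j\Bigl(\frac{w^{2j}}{2j-1}-\frac{\theta w^{2j+1}}{2j+1}\Bigr).$$
Define
$$A(w)=\sum_{j\ge1}a_j\frac{w^{2j-2}}{2j-1},\qquad B(w)=\sum_{j\ge1}(a_j-a_{j+1})\frac{w^{2j}}{2j+1},$$
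and $J(t)=a_1-(1-y/x)A(y)-B(y)$. Collecting terms gives
$$\frac1{uy}\Bigl[\frac{1+u}2\mathcal E(y)+\frac{1-u}2\mathcal E(-y)\Bigr]=\theta J(t).$$
In particular $\kappa=\theta J(t_1)$. So (8) is equivalent to
$$\theta\,[J(t)-J(t_1)]\le\gamma\,\frac{\theta-x}{2xy}\,\mathcal E(-y).\tag{10}$$

**Step 2: The left side of (10).** We have
$$\Bigl(1-\frac yx\Bigr)A(y)=\frac{\rho t}{\sinh\rho t}\cdot\frac{\sinh((1-\rho)t)}{\sinh t}\cdot\frac{yA(y)}{\operatorname{artanh}y}.$$
Each factor is nonnegative and nonincreasing in $t$. For the last factor, this holds because it averages the decreasing sequence $a_j$ with weights $y^{2j-1}/(2j-1)$. Hence $J(t)-J(t_1)\le B(y_1)-B(y)$.

Put $K=4\epsilon^{-2}\sup_{0\le w<1}(1-w^2)B'(w)$. Since $dy/dt=\rho(1-y^2)$, the left side of (10) is at most
$$\tfrac14\,\theta\epsilon^2K\rho\,(t_1-t).$$

**Step 3: The right side of (10).** For $0\le w\le\theta$, (9) gives
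$$\mathcal E''(-w)\ge\frac{\epsilon}{(1-w^2)^2}=\Bigl(\frac\epsilon2\,w\operatorname{artanh}w\Bigr)''.$$
Therefore $\mathcal E(-y)\ge\epsilon y\rho t/2$. Also,
$$\frac{(\theta-x)t}{x}=\frac{\sinh(t_1-t)}{\cosh t_1}\cdot\frac t{\sinh t}\ge\frac{(t_1-t)\,t_1}{\cosh t_1\sinh t_1}=\frac{(t_1-t)\,t_1\epsilon}{\theta}.$$
The right side of (10) is thus at least $\gamma\epsilon^2\rho\,t_1(t_1-t)/(4\theta)$. It remains to prove
$$\theta^2K\le\gamma t_1.\tag{11}$$

**Step 4: Proof of (11).** A change of variable gives
$$a_j-a_{j+1}=\frac{\epsilon^2}4\int_0^12s(1-\epsilon s)^{j-1}ds.$$
With $\beta=(1-\epsilon s)w^2$, it follows that
$$4\epsilon^{-2}B'(w)=w\int_0^12s\sum_{j\ge1}\frac{2j}{2j+1}\beta^{j-1}\,ds.$$
The inner sum is at most $1/(1-w^2)$, so $K\le1$. This proves (11) when $t_1\ge\mathrm e$.

The inner sum is also at most $\frac23(1-\beta)^{-6/5}$. Indeed, the constant terms agree, and the ratios of successive coefficients satisfy $1+\frac1{j(2j+3)}\le1+\frac1{5j}$. By the weighted AM–GM inequality,
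$$1-\beta=(1-w^2)+\epsilon sw^2\ge\bigl(\tfrac65(1-w^2)\bigr)^{5/6}(6\epsilon sw^2)^{1/6}.$$
Hence
$$K\le\frac59\int_0^12s\,(6\epsilon s)^{-1/5}ds=\frac{50}{81}\,6^{-1/5}\cosh^{2/5}t_1 .$$

The function $\omega(t)=t^{-1}\tanh^2t\,\cosh^{2/5}t$ is increasing. To see this, put $r=2t$ and compute
$$5t\sinh(2t)\,(\ln\omega)'=9r+r\cosh r-5\sinh r\ge r\Bigl(5-\frac{r^2}3+\frac{r^6}{2520}\Bigr)>0.$$
The last step is AM–GM again: $\frac52+\frac52+\frac{r^6}{2520}\ge0.4\,r^2$.

For $t_1<\mathrm e$, we use $\cosh\mathrm e<8$ and $(81/50)^5>11$ to conclude that
$$\frac{\theta^2K}{t_1}\le\frac{50}{81}\,6^{-1/5}\omega(\mathrm e)\le\frac{50}{81}\Bigl(\frac{64}6\Bigr)^{1/5}\frac1{\mathrm e}<\gamma .\qquad∎$$

**Remark 1 (The discount is needed).** At $\rho=1$ we have $J=a_1-B(x)$, which is strictly decreasing. Without the factor $1-\gamma$, inequality (8) would fail for every $0<u<1$. Ordinary tensorization in place of Theorem 1 would therefore not suffice.

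### B. Moments above the mean

Put $\psi(x)=\Phi_q(x)^{1/\rho}-1$. This function increases from $\psi(0)=0$ to $\psi(1)=1$.

**Lemma 5.** If $\rho\ge1$, then $\psi(ab)\le\psi(a)\psi(b)$ for all $a,b\in[0,1]$.

*Proof.* A concave function on $[0,\infty)$ that vanishes at $0$ is subadditive. It therefore suffices to show that $\ln\psi$ is concave in $\ln x$.

Let a dot denote $x\,d/dx$. Put $k=\dot y/y=\rho\sinh(2t)/\sinh(2\rho t)$, which is nonincreasing in $x$. By (4),
$$\dot\psi=\frac q\rho\,(1+\psi)\frac{xy}{1+xy},\qquad \chi:=\frac{\ddot\psi}{\dot\psi}=\frac{(1+k)+(1+1/\rho)\,xy}{1+xy}.$$
The required concavity is the inequality $\chi\psi\le\dot\psi$.

On the initial interval where $k\ge1/\rho$, the function $\chi$ is nonincreasing, because $k$ is nonincreasing and $xy$ is increasing. There $\dot\psi(x)=\int_0^x\chi\,d\psi\ge\chi(x)\psi(x)$.

Where $k\le1/\rho$, we have $\chi\le q/\rho$. The map $s\mapsto\Phi_s(x)$ is log-convex and $\Phi_1=1$, so $\Phi_\rho\le\Phi_q^{(\rho-1)/\rho}$. By (4), this says that $1+\psi\le1+xy$. Hence $\psi\le(1+\psi)xy/(1+xy)$, and again $\chi\psi\le\dot\psi$. ∎

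## VI. Proof of the Main Theorem

We first treat $\rho\ge1$, where side information can be included at no cost. The induction by shortening and puncturing follows the coordinate-by-coordinate scheme of [5]. Here its target is the weight enumerator.

**Theorem 2 (Weight-enumerator bound).** Let $\rho\ge1$. Let $(X_i,V_i)$, $i\le n$, be i.i.d. pairs with $X_i\in\mathbb F_2$ and $V_i$ in a finite set. Put $z=2^{H_\alpha(X_1\mid V_1)}-1$. Then every binary linear code satisfies
$$H_\alpha(X\mid V,\mathbf HX)\le\log W_{\mathcal C}(z),$$
with equality when $\rho=1$.

*Proof.* Put $L(\mathcal C)=2^{H_\alpha(X\mid V,\mathbf HX)}$. We use induction on $n$. For $n=0$, both $L$ and $W$ equal $1$.

Write $\mathbf H=[\mathbf H'\ \mathbf a]$. Let $\mathcal C_0$ and $\mathcal C_1$ be the codes obtained by shortening and puncturing the last coordinate. Put $r_i(v)=P(X_n=i,V_n=v)^\alpha$. For a value $\mathbf v'$ of the first $n-1$ observations and a syndrome $\mathbf s$, put
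$$g_i=\sum_{\mathbf x':\,\mathbf H'\mathbf x'=\mathbf s+i\mathbf a}P(\mathbf x',\mathbf v')^\alpha,\qquad i=0,1.$$
Then $L(\mathcal C)^\rho=\sum_{v,\mathbf v',\mathbf s}(r_0g_0+r_1g_1)^q$. Define $T>0$ by $T^\rho=\sum_{\mathbf v',\mathbf s}\bigl(\frac{g_0+g_1}2\bigr)^q$.

We introduce two independent random variables in $[0,1]$, omitting terms of zero weight.

- $A$ equals $|r_0-r_1|/(r_0+r_1)$, where $v$ has probability $(r_0+r_1)^q/(1+z)^\rho$.
- $B$ equals $|g_0-g_1|/(g_0+g_1)$, where $(\mathbf v',\mathbf s)$ has probability $\bigl(\frac{g_0+g_1}2\bigr)^q/T^\rho$.

The substitution $\mathbf s\mapsto\mathbf s+\mathbf a$ exchanges $g_0$ and $g_1$. Averaging over it gives
$$L(\mathcal C)=(1+z)\,T\,\|1+\psi(AB)\|_\rho,$$
$$\|1+\psi(A)\|_\rho=\frac2{1+z},\qquad\|1+\psi(B)\|_\rho=\frac{L(\mathcal C_0)}T .$$
For $c\in[0,1]$ and $Y\ge0$, Minkowski's inequality gives $\|1+cY\|_\rho\le1+c(\|1+Y\|_\rho-1)$. Apply Lemma 5, and then this bound in $B$ and in $A$:
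$$L(\mathcal C)\le(1+z)\,T\Bigl[1+\frac{1-z}{1+z}\Bigl(\frac{L(\mathcal C_0)}T-1\Bigr)\Bigr]=(1-z)L(\mathcal C_0)+2zT .$$

If $\mathbf a\ne0$, then $T=L(\mathcal C_1)/2$ and $W_{\mathcal C}=(1-z)W_{\mathcal C_0}+zW_{\mathcal C_1}$. If $\mathbf a=0$, then $T=L(\mathcal C_0)$ and $W_{\mathcal C}=(1+z)W_{\mathcal C_0}$. Since $0\le z\le1$, the induction closes in both cases. When $\rho=1$, we have $\psi(x)=x^2$ and every step is an equality. ∎

**Theorem 3 (Exact comparison of moments).** For every binary linear code $\mathcal C$ and every $h\in(0,1)$:

1. $F_{\mathcal C}(\rho,h)$ is nonincreasing in $\rho$ on $(0,1]$.
2. $F_{\mathcal C}(\rho,h)\le F_{\mathcal C}(1,h)=\log W_{\mathcal C}(2^h-1)$ for all $\rho\ge1$.

For $\rho'\ne\rho$, the inequality $F_{\mathcal C}(\rho',h)\le F_{\mathcal C}(\rho,h)$ holds for all $\mathcal C$ and $h$ if and only if $\rho\le\min(1,\rho')$.

*Proof.* Part 2 is Theorem 2 with constant $V$. For part 1 we use Gross's method of differentiating in the order [13], with the noise law $Q$ as reference measure. Put
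$$\Delta(\rho,\theta)=\rho^{-1}\ln Z,\qquad\nu=Qf^\rho/Z.$$
At fixed $\theta$, the function $f$ does not depend on $\rho$, so
$$\partial_\rho\Delta=\rho^{-2}D(\nu\|Q).\tag{12}$$

**Step 1: Theorem 1 applies.** Let $\rho\le1$, and evaluate $\mu_j$ at the vector whose $j$-th bit is $0$. By Lemma 2,
$$\frac{\pi_j}{1-\pi_j}=\frac{1-\theta}{1+\theta}\Bigl(\frac{1-\theta\mu_j}{1+\theta\mu_j}\Bigr)^\rho\le1 .$$
This proves (a). It also shows that $\pi_j>\delta$ exactly when $\mu_j<0$.

Any $Q'$ in (b) is the convolution of $Q$ with another probability law. Hence $\hat f(\mathbf x)=2^mQ'(\mathbf x+\mathcal C)$ is an average of translates of $f$, and $\|\hat f\|_q\le\|f\|_q$ under the uniform law. Hölder's inequality now gives (b):
$$\mathbb E_\nu\frac{Q'}Q=\frac{\mathbb E_{\rm u}[\hat ff^\rho]}Z\le\frac{\|\hat f\|_q\|f\|_q^\rho}Z\le1 .$$

**Step 2: The local terms.** Put $y_j=y(\theta u_j)$. For $\mathbf x$ with $x_j=0$, Lemma 2 and (4) give
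$$Z\,\nu(X_{-j}=\mathbf x_{-j})\,d(\pi_j\|\delta)=Q^{(j)}(\mathbf x)\,b_j^\rho\,\Phi_\rho(\theta u_j)\,\mathcal E(\pm y_j),$$
where the sign is that of $\mu_j$. For $\varphi$ constant on cosets, $\mathbb E_{Q^{(j)}}\varphi=\mathbb E_{\rm u}[b_j(1+\mu_j)\varphi]$. Use this identity in Theorem 1, and average over $\mathbf x$ and $\mathbf x+\mathbf e_j$:
$$Z\,D(\nu\|Q)\le\sum_j\mathbb E_{\rm u}\Bigl[b_j^q\Phi_\rho(\theta u_j)\Bigl(\frac{1+u_j}2\mathcal E(y_j)+(1-\gamma)\frac{1-u_j}2\mathcal E(-y_j)\Bigr)\Bigr].$$
By Lemma 4, (4) and (5), the right side is at most $(\kappa/q)\,\partial_\theta Z$. With (12), we obtain
$$\partial_\rho\Delta\le\frac\kappa{q\rho}\,\partial_\theta\Delta.\tag{13}$$

**Step 3: Holding $h$ fixed.** For the zero code of length one,
$$\Delta=(1-h)\ln2,\qquad Z=\Phi_q(\theta),\qquad Z\,D(\nu\|Q)=\Phi_\rho(\theta)\,\mathcal E(y_1)=\frac\kappa q\,\Phi_q'(\theta).$$
So (13) is an equality for this code, for every $\rho>0$. Along a curve of constant $h$, it follows that
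$$\frac{d\theta}{d\rho}=-\frac\kappa{q\rho}<0.\tag{14}$$
For an arbitrary code, (13) and (14) give $d\Delta/d\rho\le0$ along that curve when $\rho\le1$. Part 1 follows from (3). Parts 1 and 2 together prove the sufficiency of $\rho\le\min(1,\rho')$.

**Step 4: All other comparisons fail.** Suppose first that $\rho'<\rho$, and fix any $h$. For the single parity-check code of length $k$,
$$F(\rho,h)-(kh-1)=\frac1\rho\log\Phi_q(\theta^k)\sim\frac{q\,\theta^{2k}}{2\ln2}\qquad(k\to\infty).$$
By (14), $\theta$ is larger at $\rho'$ than at $\rho$. Hence $F(\rho',h)>F(\rho,h)$ for large $k$.

Suppose next that $1<\rho<\rho'$. For the repetition code of length two, $F(\rho,h)=2h-h_q(2\delta(1-\delta))$. Since $q>2$,
$$h_q(\delta)\ln2=\frac q\rho\Bigl(\delta+\frac{\delta^2}2\Bigr)+o(\delta^2)\qquad(\delta\to0).$$
It follows that
$$F(\rho,h)\sim\frac\rho{1+\rho}\,h^2\ln2\qquad(h\to0).$$
Thus $F(\rho',h)>F(\rho,h)$ for all sufficiently small $h$. ∎

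**Example 2 (Profile of the Hamming code).** At $h=3/7$, the formula of Example 1 gives the following rounded values.

| $\rho$ | $\to0$ | $1/2$ | $1$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|
| $F_{\mathcal C}(\rho,3/7)$ | 0.68 | 0.55 | 0.48 | 0.40 | 0.48 |

The entry at $\rho=1$ is $\log(1+7z^3+7z^4+z^7)$ with $z=2^{3/7}-1$.

**Remark 2 (Endpoints).** As $\rho\to0$, the profile tends to the Shannon entropy $H(X\mid\mathbf HX)$ for noise of entropy $h$ per bit.

As $\rho\to\infty$, it returns to its value at $\rho=1$ for every code, so part 2 is tight at both ends. Indeed, $f(\mathbf x)=\sum_{\mathbf c\in\mathcal C^\perp}\theta^{w_{\rm H}(\mathbf c)}(-1)^{\mathbf c\cdot\mathbf x}$. Hence $\mathbb E_{\rm u}f^2=W_{\mathcal C^\perp}(\theta^2)$ and $\max f=W_{\mathcal C^\perp}(\theta)$. By (3), the value of $\theta^2$ at $\rho=1$ and the limit of $\theta$ as $\rho\to\infty$ both equal $2^{1-h}-1$.

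## VII. Transfer Theorem: From Finite Codes to Sequences

We now show that any failure of comparison in one finite code separates two optimality classes. We need a form of random linear hashing. Results of this kind are known [14]–[16], and we include the short proof.

**Lemma 6 (Hashing).** Let $U\in\mathbb F_2^r$, let $V$ take finitely many values, and let $\ell\ge0$ be an integer. Some $\ell\times r$ binary matrix $\mathbf M$ satisfies
$$H_\alpha(U\mid V,\mathbf MU)\le\bigl(H_\alpha(U\mid V)-\ell\bigr)^++\log(1+r\ln2)+O_\rho(1).$$

*Proof.* Let $G=G(U\mid V)$, and choose $\mathbf M$ uniformly. Keep the same guessing order, but skip candidates inconsistent with $\mathbf MU$. Let $G'$ be the new rank. Then $G'-1$ counts how many of $G-1$ specified nonzero vectors lie in $\ker\mathbf M$.

Fix an integer $j\ge\rho$. At most $O_j(G^i)$ ordered $j$-tuples of these vectors span a space of dimension $i$. Each such tuple lies in $\ker\mathbf M$ with probability $2^{-\ell i}$. Hence $\mathbb E_{\mathbf M}(G')^j=O_j(\max(1,2^{-\ell}G)^j)$, and Jensen's inequality gives
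$$\mathbb E_{\mathbf M}(G')^\rho=O_\rho(1+2^{-\ell\rho}G^\rho).$$
Average over $(U,V)$, choose a matrix that does no worse than the average, and apply both bounds in (2). ∎

**Theorem 4 (Transfer theorem).** Fix a binary linear code $\mathcal D$ of length $k$, a moment $\rho>0$, and $h=1-R\in(0,1)$. There are linear codes $\mathcal C_N$ of length $n=kN$, with rates tending to $R$, such that
$$F_{\mathcal C_N}(\rho,h)=O(\log n)$$
and, for every $\rho'>0$,
$$F_{\mathcal C_N}(\rho',h)\ge N\bigl[F_{\mathcal D}(\rho',h)-F_{\mathcal D}(\rho,h)\bigr]-1 .$$

*Proof.* Let $\mathbf H_1$ be a full-rank parity-check matrix of the direct sum $\mathcal D^N$, whose profile is $NF_{\mathcal D}$. Put $\ell=\lceil NF_{\mathcal D}(\rho,h)\rceil$.

Apply Lemma 6 with $U=X$ and $V=\mathbf H_1X$. It gives $\ell$ further rows such that the enlarged matrix $\mathbf H_2$ satisfies $H_\alpha(X\mid\mathbf H_2X)=O(\log n)$. By (3), the syndrome $S=\mathbf H_2\tilde X$ has
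$$nh-O(\log n)\le H_q(S)\le nh .$$

Now let $U$ have law proportional to $P_S^q$. By Lemma 1, $H_\alpha(U)=H_q(S)$. The vector $U$ has $O(n)$ coordinates, so Lemma 6 gives a matrix $\mathbf M$ with $\lceil nh\rceil$ rows and $H_\alpha(U\mid\mathbf MU)=O(\log n)$. By Lemma 1 again,
$$H_q(\mathbf MS)\ge nh-O(\log n).$$
Set $\mathcal C_N=\ker(\mathbf M\mathbf H_2)$. Then $F_{\mathcal C_N}(\rho,h)=O(\log n)$ by (3). The rank of $\mathbf M\mathbf H_2$ lies between $H_q(\mathbf MS)$ and $\lceil nh\rceil$, so the rate tends to $R$.

Finally, the syndrome of $\mathcal C_N$ is a function of the syndrome of $\mathcal D^N$ and $\ell$ further bits. Under any noise law, its Rényi entropy of any order exceeds that of the syndrome of $\mathcal D^N$ by at most $\ell$. Applying (3) at $\rho'$ gives the lower bound. ∎

**Corollary 1 (Classification of optimal moments).** For sequences of binary linear codes:

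1. If $\rho\le\min(1,\rho')$, every $\rho$-optimal sequence is $\rho'$-optimal.
2. This implication fails at every rate $R\in(0,1)$ if $\rho'<\rho$. It fails at every rate sufficiently close to $1$ if $1<\rho<\rho'$.
3. A sequence of rate $R$ is $\rho$-optimal for all $\rho\ge1$ if and only if $W_{\mathcal C}(2^{1-R}-1)=2^{o(n)}$.
4. For every $R\in(0,1)$ and $\rho_*\in(0,1]$, some sequence of rate $R$ is $\rho$-optimal exactly for $\rho\ge\rho_*$.

*Proof.* Parts 1 and 3 follow from Theorem 3 and Lemma 3. For part 2, apply Theorem 4 to the codes in Step 4 of the proof of Theorem 3.

For part 4, put $h=1-R$. Choose a single parity-check code $\mathcal D$ with $F_{\mathcal D}(1/2,h)>F_{\mathcal D}(1,h)$. By (3) and the implicit function theorem, $F_{\mathcal D}(\cdot,h)$ is real analytic. On $(0,1]$ it is nonincreasing and nonconstant, and therefore strictly decreasing. Theorem 4 at $\rho_*$ gives a sequence that is $\rho_*$-optimal and fails at every smaller moment. Part 1 covers the larger moments. ∎

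**Remark 3 (Separation from the erasure bound).** The case $\rho=1$ of (1) reads $\log W_{\mathcal C}(2^h-1)\le\mathcal I_{\mathcal C}(h)$. So Theorem 3 is at least as strong as (1) for every linear code.

The difference can be linear in $n$. Apply Theorem 4 at $\rho=1$ to the repetition code of length two, and put $z=2^h-1$. The resulting codes have $\log W_{\mathcal C_N}(z)=O(\log n)$. Each contains a subcode of $\mathcal D^N$ of codimension at most $\lceil N\log(1+z^2)\rceil$, and $\mathcal I_{\mathcal D}(h)=h^2$. Therefore
$$\mathcal I_{\mathcal C_N}(h)\ge N\bigl[h^2-\log(1+z^2)\bigr]-1 .$$
The bracket is positive, because $s\mapsto\log(1+z(2^s-1))$ is strictly convex and takes the values $0$ and $h$ at $s=0$ and $s=1$. These codes are optimal at every $\rho\ge1$, although (1) cannot certify it.

## VIII. Conclusion

At matched noise entropy, the guesswork moments of a binary linear code are ordered up to the mean, and the mean bounds all higher moments. These are the only comparisons valid for all codes and noise levels. For sequences, they give a strict hierarchy of optimality classes on $0<\rho\le1$, and a single weight-enumerator test for simultaneous optimality at all $\rho\ge1$.

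We have not determined which implications with $1<\rho<\rho'$ hold at a given fixed rate. By Theorem 4, this is a question about finite codes at a single value of $h$. The corresponding classification over larger alphabets also remains open.
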